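# THE COST OF SEPARATING THE CONSTRAINTS IN THE RITZ METHOD FOR ELASTIC-PLASTIC TORSION

Claude

*Autonomous unpublished manuscript*

**1.** Let $Q\subset R^n$, $n\ge2$, be a bounded domain and let $f\in L_2(Q)$. We consider the problem of minimizing

$$J(u)=\int_Q(|\nabla u|^2-2fu)\,dx\quad\text{on}\quad K=\{u\in \mathring W_2^1(Q):|\nabla u|\le1\}.$$

Its solution is denoted by $z$, and $\|\cdot\|$ is the $L_2$ norm.

In Kaplan's form of the Ritz method [1] one chooses finitely many coordinate functions $\xi_\tau\in\mathring W_2^1(Q)$ and a non-empty convex set $N$ of coefficient vectors. Then $J$ is minimized on

$$Z=\Big\{\sum a_\tau\xi_\tau: a\in N\Big\}.$$

We call such a choice a *scheme*. For the constraints $u\ge0$ in $Q$ and $u\ge0$ on the boundary, Kaplan constructs schemes in which $N$ is a product of lines and half-lines. For the set $K$ he obtains a continuum of coupled quadratic inequalities and treats them by an integral penalty.

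The coordinate functions may be linearly dependent and arbitrarily numerous. One might therefore hope that a better choice would separate the constraints for $K$ too, at least into small groups. We determine how large these groups have to be. A scheme will be described by three numbers: an integer $k\ge1$, $D\ge1$ and $0<h<1$.

a) The scheme is *$k$-separable* if $N=N_1\times\dots\times N_M$, where each factor either has dimension at most $k$ or is a polytope with at most $2^k$ vertices. The number $M$ is not restricted.

b) It has *overshoot* $D$ if $|\nabla w|\le D$ for all $w\in Z$. The requirement $Z\subset K$ of [1] is the case $D=1$.

c) It has *resolution* $h$ if for every $v\in K\cap C_0^\infty(Q)$ some $w\in Z$ satisfies at least one of the inequalities

$$\|v-w\|\le h,\qquad \|\nabla(v-w)\|\le h\|\Delta v\|.$$

Since $K$ is compact in $L_2$, a sequence of schemes satisfying the completeness condition of [1] has resolution tending to zero. Property c) also follows from the first-order estimate

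$$\|\nabla(z-z^h)\|\le h\|f\|\quad\text{for all } f\in L_2(Q) \tag{$*$}$$

for the Ritz solution $z^h$, because $v$ solves the problem with $f=-\Delta v$. Properties a)–c) do not involve $J$, so the lower bounds below apply to the other quadratic functionals of [1] as well.

**Theorem 1.** *Let $D<\sqrt5/2$. Then every $k$-separable scheme with overshoot $D$ and resolution $h$ satisfies*

$$k\ge c\,h^{-n},\qquad c=c(Q,D)>0.$$

**Theorem 2.** *Let $D\ge1$ be arbitrary. Then every $k$-separable scheme with overshoot $D$ and resolution $h$ satisfies*

$$D\ln(2k)\ge c\ln(1/h),\qquad c=c(Q)>0.$$

**Theorem 3.** *There is $C=C(Q)$ such that the following statements hold for $0<h<1$.*

1) *Overshoot $1$ and resolution $h$ are attained with at most $Ch^{-n}$ coordinate functions. They are also attained by a scheme in which $N$ is a simplex with at most $\exp(Ch^{-n})$ vertices.*

2) *For every integer $r\ge1$, overshoot $2^{n+3}nr$ and resolution $h$ are attained with factors of dimension at most $Ch^{-n/r}$.*

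3) *If $Q$ is the unit cube, overshoot $1$ and estimate $(*)$ are attained with at most $Ch^{-n}$ coordinate functions.*

Thus the least possible value $k(h,D)$ of $k$ satisfies

$$k(h,D)\asymp h^{-n}\quad\text{for fixed } D<\sqrt5/2,$$

$$\ln 2k(h,D)\asymp\frac{\ln(1/h)}D\quad\text{for }1\le D\le\ln(1/h).$$

In particular, if $Z\subset K$, one group of constraints must couple as many unknowns, in order of magnitude, as an entire unseparated scheme needs. This remains so if the yield limit may be exceeded by 11 per cent. If the only constraints are non-negativity and bounds on the sums of disjoint groups of coefficients, then $\exp(ch^{-n})$ coordinate functions are needed.

The closest earlier results concern the dual question of embedding the Kantorovich distance, so we state the bounds in that form too. Let $W$ be this distance, with Euclidean cost, between probability measures on the grid $\{0,1/m,\dots,1\}^n$, $n\ge2$.

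**Theorem 4.** *Let finitely many maps $F_j$, not necessarily linear, take these measures into normed spaces of dimension at most $k$. Suppose that for all $\alpha,\beta$*

$$W(\alpha,\beta)\le\sum_j\|F_j(\alpha)-F_j(\beta)\|_j\le D\,W(\alpha,\beta).$$

*Then $D\ln(2k)\ge c(n)\ln m$. If $D<\sqrt5/2$, then $k\ge c(n,D)\,m^n$. Both constants are positive.*

The case $k=1$ corresponds to bounds on individual coefficients, or dually to embeddings into $L_1$, and it is known. Naor and Schechtman [3], developing an argument of Kislyakov [2], proved $D\ge c\sqrt{\ln m}$. The sharp bound $D\ge c\ln m$ is due to Gartland, Ostrovskii, Rabani and Young; see [4]. By John's ellipsoid theorem it gives $D\sqrt k\ge c\ln m$ for general summands, which says nothing once $k$ exceeds a multiple of $\ln^2m$. Theorem 4 forces a power of $m$ for each fixed $D$, and the full power $m^n$ for $D<\sqrt5/2$. I know of no earlier bounds of these two kinds for general summands.

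Testing with random measures on dyadic cubes is an idea used in [4]. Statement 2) of Theorem 3 adapts the decomposition of Indyk [5] and is included to show that Theorem 2 is sharp.

**2.** We first reduce the lower bounds to statements on the cube $S=[0,1]^n$. Translations and the dilations $v\mapsto Rv(\cdot/R)$ preserve bounds on gradients and change $h$ by a fixed factor. We may therefore assume that $Q$ contains a large ball about the origin, so that the functions $x_1,x_2$ on $S$ extend to elements of $K\cap C_0^\infty(Q)$.

Let $Z_j^0$ be the set of combinations corresponding to the factor $N_j$, and put $Z_j=\frac12(Z_j^0-Z_j^0)$. These sets are convex and symmetric, and their sum lies in $DK$. Their elements can be chosen independently. Hence for almost every $x\in S$ and all $e\in R^n$

$$\sum_j\sup_{w\in Z_j}|e\cdot\nabla w(x)|\le D|e|. \tag{1}$$

Here we fix representatives of the finitely many gradients $\nabla\xi_\tau$, and the suprema may be taken over countable dense sets. Put

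$$g_j(x)=\sum_{i=1}^n\sup_{w\in Z_j}|\partial_iw(x)|,\qquad m_j=\int_Sg_j .$$

Then $\sum m_j\le nD$. Factors with $m_j=0$ contribute nothing below and are omitted.

Call $v$ a *test function* if it is $x_1$, $x_2$, or an element of $C_0^\infty(\operatorname{int}S)$ with $|\nabla v|\le1$. After $h$ is multiplied by a constant, property c) has the following consequence. For every test function $v$ there is $w\in\sum Z_j$ such that

$$\Big|\int_SX\cdot\nabla(v-w)\Big|\le h\big(\|\operatorname{div}X\|+\|X\|(1+\|\Delta v\|)\big) \tag{2}$$

for all fields $X\in L_2(R^n)$ that vanish outside $S$ and have $\operatorname{div}X\in L_2(R^n)$. Indeed, either inequality in c) gives (2), the first after integration by parts. We then take half the difference of the approximations to $v$ and $-v$.

Below, $\sigma_y$ are independent random signs and $\mathbf E$ denotes expectation.

**Lemma 1.** *Let $\lambda_y$ be finitely many linear functionals and let $\mu_y=\sup_{Z_j}|\lambda_y|$. Then*

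$$\mathbf E\sup_{w\in Z_j}\sum_y\sigma_y\lambda_y(w)\le2\sqrt k\,\Big(\sum_y\mu_y^2\Big)^{1/2}.$$

*Proof.* The vectors $(\lambda_y(w))_y$ have length at most $R=(\sum\mu_y^2)^{1/2}$. If $\dim N_j\le k$, they lie in a subspace of dimension at most $k$. The projection of $\sigma$ onto this subspace has mean length at most $\sqrt k$, which gives the bound $R\sqrt k$.

Otherwise they lie in the convex hull of at most $4^k$ such vectors. The inequality $\mathbf Ee^{t\sigma\cdot x}\le e^{t^2|x|^2/2}$ then bounds the expectation by $R\sqrt{2\ln4^k}\le2R\sqrt k$. ∎

Only (1), (2) and Lemma 1 are used in the next two sections.

**3.** The proof of Theorem 1 compares two demands on a factor. By Lemma 1, a small factor can follow random oscillations only where its gradients are concentrated. But concentrated gradients are nearly parallel on a suitable scale, and this limits how well the same factor can reproduce both $x_1$ and $x_2$.

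Put $e_\pm=(2,\pm1,0,\dots,0)$ and $\partial_\pm=e_\pm\cdot\nabla$. Let $\mathcal C$ be the closed convex cone of all $U=(a,b,\mu,P,P')\in R^3\times R^n\times R^n$ such that

$$|e_+\cdot P|,\ |e_+\cdot P'|\le a,\qquad |e_-\cdot P|,\ |e_-\cdot P'|\le b,\qquad 0\le\mu\le\min(a,b).$$

Define the linear functions

$$G(U)=a+b-2P_1-P_2',\qquad H(U)=\mu-G(U).$$

On $\mathcal C$ each of $2P_1$ and $P_2'$ is at most $(a+b)/2$, so $G\ge0$.

Write $\nu\wedge P=(\nu_iP_l-\nu_lP_i)_{i<l}$ and $\operatorname{curl}P=\nabla\wedge P$. We claim that

$$H(U)\,|\nu|\le C\big(|\nu\wedge P|+|\nu\wedge P'|\big)\qquad(U\in\mathcal C,\ \nu\in R^n). \tag{3}$$

To see this, let $|\nu|=1$ and denote the sum in parentheses by $\delta$. Then $P$ and $P'$ lie within $\delta$ of vectors $\alpha\nu$ and $\beta\nu$. With $\gamma=\max(|\alpha|,|\beta|)$ we get

$$2P_1+P_2'\le\gamma(2|\nu_1|+|\nu_2|)+3\delta=\gamma\max_\pm|e_\pm\cdot\nu|+3\delta\le\max(a,b)+C\delta .$$

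Adding $\mu\le\min(a,b)$ gives (3).

**Lemma 2.** *Let $U$ and $\rho$ be bounded measurable functions on the torus $R^n/\mathbb Z^n$, and let*

$$U\in\mathcal C,\quad\rho\ge1,\quad\int\rho\le2,\quad |U|\le A\rho,\quad|\operatorname{curl}P|+|\operatorname{curl}P'|\le A\rho,$$

*where the curls are taken in the sense of distributions. Then for $0<\varepsilon\le1/2$*

$$\int(1-\rho^{-\varepsilon})H(U)\le C(n,A)\sqrt\varepsilon .$$

The lemma is a quantitative instance of the phenomenon behind Alberti's rank-one theorem [6]. General results on such concentrations are given in [7], and the heat flow is used for related inequalities in [8]. We give a direct proof.

*Proof.* Let $U$ and $\rho$ evolve by the heat equation for $0<t\le1$. All the hypotheses persist by convexity. Put

$$u=U/\rho,\qquad \nu=\nabla\ln\rho,\qquad \mathcal L=\Delta+2\nu\cdot\nabla-\partial_t .$$

Direct differentiation gives

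$$\mathcal Lu=0,\qquad\mathcal L\ln\rho=|\nu|^2,\qquad\frac d{dt}\int\rho F=-\int\rho\,\mathcal LF \tag{4}$$

for every smooth $F$. Taking $F=|u|^2\le A^2$, for which $\mathcal LF=2|\nabla u|^2$, we obtain

$$\int_0^1\!\!\int\rho|\nabla u|^2\le A^2. \tag{5}$$

We have $\nu\wedge(P/\rho)=\rho^{-1}\operatorname{curl}P-\operatorname{curl}(P/\rho)$, and likewise for $P'$. Hence (3), applied to $u\in\mathcal C$, yields

$$H(u)|\nu|\le C(1+|\nabla u|).$$

Now take $F=(H(u)-\sqrt\varepsilon)(1-\rho^{-\varepsilon})$. By (4),

$$\mathcal LF=\varepsilon\rho^{-\varepsilon}\Big[(1-\varepsilon)\big(H(u)-\sqrt\varepsilon\big)|\nu|^2+2\nu\cdot\nabla\big(H(u)\big)\Big].$$

The expression in square brackets is at most

$$C(1+|\nabla u|)|\nu|-\tfrac12\sqrt\varepsilon\,|\nu|^2\le C'\varepsilon^{-1/2}(1+|\nabla u|^2).$$

Since $\rho\ge1$, inequality (5) gives $\int_{t_0}^1\!\int\rho\,\mathcal LF\le C\sqrt\varepsilon$ for every $0<t_0<1$.

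At $t=1$ we have $\rho\le C(n)$, so $|F|\le C\varepsilon$ there. By (4), $\int\rho F\le C\sqrt\varepsilon$ at time $t_0$. Letting $t_0\to0$ and using $\int\rho\le2$ proves the lemma. ∎

*Proof of Theorem 1.* Fix a small $\tau>0$. Choose $\varphi\in C_0^\infty(\operatorname{int}S)$ with

$$|\nabla\varphi|\le1,\qquad|\partial_\pm\varphi|\le2,\qquad\tfrac12\int_S\partial_+\varphi\,\partial_-\varphi\ge2-\tau .$$

One may take $\varphi=L^{-1}\kappa(x)\zeta(Lx_1)$ with $L$ large. Here $0\le\kappa\le1$ is a cutoff with $\int\kappa^2$ close to 1, and $\zeta$ is smooth and periodic, with $\max|\zeta'|<1$ and the mean of $\zeta'^2$ close to 1.

Fix also $\chi\in C_0^\infty((0,\frac12)^n)$ with $\chi\ge0$ and $\int\chi=1$. Let $0<s\le\frac12$. For $y\in[0,\frac12]^n$ write $\bar g(y)=\int_Sg(y+sx)\,dx$, and put

$$\lambda_y(w)=\tfrac12\int_S\partial_+\varphi(x)\,(\partial_-w)(y+sx)\,dx=\tfrac12\int_S\partial_-\varphi(x)\,(\partial_+w)(y+sx)\,dx .$$

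The two expressions agree by integration by parts. Set

$$a_j=\sup_{w\in Z_j}|\partial_+w|,\qquad b_j=\sup_{w\in Z_j}|\partial_-w|,\qquad\mu_j(y)=\sup_{w\in Z_j}|\lambda_y(w)|.$$

The two formulas for $\lambda_y$ show that $\mu_j\le\min(\bar a_j,\bar b_j)$.

Let $p=\sum p_j$ and $q=\sum q_j$, with $p_j,q_j\in Z_j$, be the approximations to $x_1$ and $x_2$ given by (2). The functions

$$U_j=\chi\cdot(\bar a_j,\ \bar b_j,\ \mu_j,\ \nabla\bar p_j,\ \nabla\bar q_j)$$

take values in $\mathcal C$. By (1), $\sum(a_j+b_j)\le2\sqrt5D$.

We have $\int\chi\,\partial_1\bar p=\int\tilde\chi\,\partial_1p$, where $\tilde\chi(x)=\int_S\chi(x-sx')\,dx'$. This function is supported in $S$, has integral 1, and is bounded in $C^1$ independently of $s$. So (2) gives $\int\chi\,\partial_1\bar p\ge1-Ch$, and in the same way $\int\chi\,\partial_2\bar q\ge1-Ch$. Consequently

$$\sum_j\int G(U_j)\le2\sqrt5D-3+Ch. \tag{6}$$

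Put $\rho_j=1+\bar g_j/m_j$ on $[0,\frac12]^n$ and $\rho_j=1$ on the rest of the torus. Then $\int\rho_j\le2$. Moreover $\operatorname{curl}(\chi\nabla\bar p_j)=\nabla\chi\wedge\nabla\bar p_j$, and likewise for $q_j$. Hence $U_j/m_j$ and $\rho_j$ satisfy the hypotheses of Lemma 2 with $A=A(n)$.

Let $\Omega_j=\{\rho_j>\Lambda\}$. Using Lemma 2 and $G\ge0$, we find

$$\int_{\Omega_j}\chi\mu_j\le\int(1-\rho_j^{-\varepsilon})\chi\mu_j+\Lambda^{-\varepsilon}\int\chi\mu_j\le\int G(U_j)+C(\sqrt\varepsilon+\Lambda^{-\varepsilon})m_j .$$

Choose first $\varepsilon$ and then $\Lambda$, depending only on $n$ and $\tau$, so that

$$\int_{\Omega_j}\chi\mu_j\le\int G(U_j)+\tau m_j. \tag{7}$$

It remains to bound the left sides of (7) from below. For $t\in[0,s)^n$ let $Y=(t+s\mathbb Z^n)\cap\operatorname{supp}\chi$. The cubes $y+sS$, $y\in Y$, lie in $S$ and do not overlap, so there are at most $s^{-n}$ of them. Consider the test function and the functional

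$$v(x)=\sum_{y\in Y}\sigma_y\,s\,\varphi\Big(\frac{x-y}s\Big),\qquad \ell(w)=s^n\sum_{y\in Y}\sigma_y\chi(y)\lambda_y(w).$$

We have $\ell(w)=\int X\cdot\nabla w$ with

$$X(x)=\tfrac12\sum_{y\in Y}\sigma_y\chi(y)\,(\partial_+\varphi)\Big(\frac{x-y}s\Big)\,e_- .$$

Here $|X|\le C$ and $|\operatorname{div}X|+|\Delta v|\le C_\tau/s$. Thus (2) gives

$$(2-\tau)s^n\sum_{y\in Y}\chi(y)\le\ell(v)\le\sum_j\sup_{Z_j}\ell+C_\tau h/s .$$

Outside $\Omega_j$ we have $\chi\mu_j\le A\Lambda m_j$. Estimating the terms with $y\in\Omega_j$ by their absolute values and the others by Lemma 1, we get

$$\mathbf E\sup_{Z_j}\ell\le s^n\sum_{y\in Y\cap\Omega_j}\chi(y)\mu_j(y)+2A\Lambda m_j\sqrt{ks^n}.$$

The sets $\Omega_j$ do not depend on $t$. Averaging over $t$ and using $\sum m_j\le nD\le2n$, we obtain

$$2-\tau\le\sum_j\int_{\Omega_j}\chi\mu_j+C_\tau\big(h/s+\sqrt{ks^n}\big).$$

Together with (6) and (7) this yields

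$$5-2\sqrt5D\le(2n+1)\tau+C_\tau\big(h/s+\sqrt{ks^n}\big).$$

The left side is a positive number $\theta$. Choose $\tau$ with $(2n+1)\tau\le\theta/3$ and take $s=3C_\tau h/\theta$. If $s\le\frac12$, we conclude that $\sqrt{ks^n}\ge\theta/(3C_\tau)$, which is the required bound. If $s>\frac12$, then $h$ is bounded below and the bound follows from $k\ge1$. ∎

**4.** For Theorem 2 we show that one factor can contribute, in total, to only about $\ln(2k)$ scales.

A dyadic cube $T=I_1\times I_2\times T'\subset S$ has *level* $i$ if its side is $s=2^{-i}$. For $n=2$ the factor $T'$ is absent. Let $\eta_T(x)$ be the product of the signs of $x_1$ and $x_2$ measured from the centre of $T$, and put

$$\lambda_T(w)=s^{-1}\int_T\eta_Tw .$$

**Lemma 3.** *Let a finite family $\mathcal F$ of dyadic cubes contain at most $l$ cubes of each level, $l\ge1$. Then*

$$\sum_{T\in\mathcal F}\sup_{w\in Z_j}|\lambda_T(w)|\le(\log_2l+6)\,m_j .$$

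For a single function $w$, estimates of this type go back to Kolyada's refinement of the Sobolev embedding [9]. Here $w$ may change from cube to cube.

*Proof.* For $r=1,2$ let $d_r(t)$ be the greatest level of a cube of $\mathcal F$ whose projection on the $r$-th axis contains $t$. Put $d_r(t)=-\infty$ if there is no such cube. For every integer $d\ge0$,

$$\operatorname{mes}\{t:d_r(t)\ge d\}\le2l\,2^{-d}. \tag{8}$$

Fix $T\in\mathcal F$ of level $i$ and $w\in Z_j$. Choose independently and uniformly $t_r^-$ in the lower half of $I_r$, $t_r^+$ in its upper half, and $x'\in T'$. Then $\lambda_T(w)=\frac14s^{n-1}\mathbf E\,\delta$, where

$$\delta=w(t_1^+,t_2^+,x')-w(t_1^-,t_2^+,x')-w(t_1^+,t_2^-,x')+w(t_1^-,t_2^-,x').$$

Integrating along either pair of opposite sides of the rectangle, we have almost surely both

$$|\delta|\le\sum_\pm\int_{I_1}g_j(t,t_2^\pm,x')\,dt\qquad\text{and}\qquad|\delta|\le\sum_\pm\int_{I_2}g_j(t_1^\pm,t,x')\,dt .$$

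Use the first inequality when $\max_\pm d_1(t_1^\pm)\ge\max_\pm d_2(t_2^\pm)$, and the second otherwise.

Given $t_2^+,t_2^-,x'$, inequality (8) shows that the first case has probability at most $8l\,2^{\,i-d_2(t_2^\pm)}$, for either choice of sign. The symmetric statement holds for the second case. Taking expectations, we obtain

$$|\lambda_T(w)|\le\frac12\int_Tg_j(x)\sum_{r=1}^2\min\big(1,\ 8l\,2^{\,i-d_r(x_r)}\big)\,dx .$$

The right side does not depend on $w$. For almost every $x$, the cubes of $\mathcal F$ containing $x$ have distinct levels, none exceeding $d_r(x_r)$. Since $\sum_{d\ge0}\min(1,8l\,2^{-d})\le\log_2l+6$, summation over $T$ proves the lemma. ∎

*Proof of Theorem 2.* Put $\ell_i=\sum\sigma_T\lambda_T$, where the sum runs over all cubes of level $i$. Fix $j$ and arrange the numbers $\sup_{Z_j}|\lambda_T|$ of this level in decreasing order. Let $\Sigma_i(l)$ be the sum of the first $l$ of them, or of all of them if there are fewer.

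The terms with positions in $(2^rk,2^{r+1}k]$ form a vector of length at most $\Sigma_i(2^rk)/\sqrt{2^rk}$. Applying Lemma 1 to each such group, we get

$$\mathbf E\sup_{Z_j}\ell_i\le\Sigma_i(k)+2\sum_{r\ge0}2^{-r/2}\Sigma_i(2^rk).$$

By Lemma 3, $\sum_i\Sigma_i(l)\le(\log_2l+6)m_j$. Summing over $i$ and $j$ therefore gives

$$\sum_i\sum_j\mathbf E\sup_{Z_j}\ell_i\le CD\ln(2k). \tag{9}$$

Now fix a non-negative $\varphi\in C_0^\infty(\operatorname{int}S)$ supported in $\{x_1,x_2>\frac12\}$, with $|\nabla\varphi|\le1$ and $c_0=\int\varphi>0$. Write the cubes of level $i$ as $T=x_T+sS$. The test function

$$v=\sum_T\sigma_T\,s\,\varphi\big((x-x_T)/s\big)$$

satisfies $\ell_i(v)=c_0$ and $|\Delta v|\le C/s$.

The function $\eta_T$ has zero integral in $x_1$ across $T$. Hence $\ell_i(w)=\int X\cdot\nabla w$ for a field $X$ parallel to the first axis, vanishing outside $S$, with $|X|\le1$ and $|\operatorname{div}X|\le1/s$. By (2),

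$$\sum_j\sup_{Z_j}\ell_i\ge c_0-Ch2^i .$$

The right side is at least $c_0/2$ for at least $\log_2(1/h)-C$ levels. All terms in (9) are non-negative, so $\ln(1/h)\le C+CD\ln(2k)$. The additive constant is absorbed because $D\ln(2k)\ge\ln2$. ∎

**5.** We turn to the constructions. A function $v\in K\cap C_0^\infty(Q)$, extended by zero, satisfies $|v(x)|\le d(x)$, where $d$ is the distance to $R^n\setminus Q$. Its truncation

$$v^{(\delta)}=\operatorname{sign}v\cdot\max(|v|-\delta,0)$$

is 1-Lipschitz, vanishes where $d\le\delta$, and differs from $v$ by at most $\delta$.

We also use the product Jackson kernel $\Theta_\delta$ of a fixed period, $0<\delta\le1$. It is a non-negative trigonometric polynomial, even and of degree at most $C/\delta$ in each variable. Over the period cube centred at the origin, $\int\Theta_\delta=1$ and $\int|x|^2\Theta_\delta\le\delta^2$.

*Proof of Theorem 3.* 1) Place $\bar Q$ inside a period cube and extend $v^{(5\delta)}$ periodically. Put $g=\Theta_\delta*v^{(5\delta)}$ and $\omega=\min(1,d/\delta)$. Then $|\nabla g|\le1$ and $|g-v|\le6\delta$ in $Q$.

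If $x\in Q$ and $d(x)\le\delta$, the periodic function vanishes within distance $4\delta$ of $x$. The moment bound then gives $|\nabla g(x)|\le1/16$ and $|g(x)|\le\delta/4$. Hence $\omega g\in K$ and $|\omega g-v|\le7\delta$.

As coordinate functions take the products of $\omega$ with the trigonometric monomials of the indicated degree. Let $N$ consist of all coefficient vectors that give elements of $K$. With $\delta$ a small multiple of $h$, this is the first scheme.

For the second scheme we use the theorem of Kolmogorov and Tikhomirov [10]: a uniformly bounded family of 1-Lipschitz functions on a cube has a $\delta$-net in the uniform norm with at most $\exp(C\delta^{-n})$ elements. Choose such a net in $K$ as the system of coordinate functions, and let $N$ be the standard simplex.

2) Put $s_i=B^{-i}\operatorname{diam}Q$ for $0\le i\le r$, where $B=\lceil(C_1/h)^{1/r}\rceil$ and $C_1=C_1(Q)\ge2$ is large. Let $v_i$ be the piecewise multilinear interpolant of $v^{(2\sqrt n\,s_i)}$ on the grid $s_i\mathbb Z^n$. Each $v_i$ has compact support in $Q$, and

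$$v_0=0,\qquad|\nabla v_i|\le\sqrt n,\qquad|v-v_i|\le3\sqrt n\,s_i .$$

In particular $\|v-v_r\|\le h$.

Let $\omega_{i,y}$ be the multilinear nodal functions of the grid $s_{i-1}\mathbb Z^n$. Then

$$v_r=\sum_{i=1}^r\sum_y\omega_{i,y}(v_i-v_{i-1}),$$

and the gradient of each term is at most $6n+2\sqrt n\le8n$ in length.

For each pair $(i,y)$ form the convex set of all functions in $8nK$ of the form $\omega_{i,y}g$, where $g$ is continuous and piecewise multilinear on $s_i\mathbb Z^n$. Its dimension is at most $(2B+1)^n\le Ch^{-n/r}$, and only finitely many of these sets differ from $\{0\}$. Choosing a basis in the span of each set, we obtain a scheme for which $Z$ is their sum. It contains $v_r$. At each level almost every point lies in at most $2^n$ supports, so the overshoot is at most $2^{n+3}nr$.

3) Take the functions $\prod_i\sin\pi l_ix_i$ with $1\le l_i\le C/h$, and let $Z$ be the intersection of their span with $K$. Extend $z$ oddly in each variable with period 2, and put $z'=\Theta_h*z$. Then $z'\in Z$ and $\|\nabla z'\|\le\|\nabla z\|$.

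The operator $z\mapsto z-z'$ multiplies the $l$-th sine coefficient by $\int\Theta_h(x)(1-\cos(\pi l\cdot x))\,dx$, which lies between $0$ and $\pi^2|l|^2h^2/2$. This fact and the variational inequality for $z$ give

$$2h^{-2}\|z-z'\|^2\le\int_Q\nabla z\cdot\nabla(z-z')\le\int_Qf(z-z').$$

Hence $\|z-z'\|\le h^2\|f\|/2$, and

$$\|\nabla(z^h-z)\|^2\le J(z^h)-J(z)\le J(z')-J(z)\le2\|f\|\,\|z-z'\|\le h^2\|f\|^2 .\qquad∎$$

**6.** It remains to transfer the lower bounds to the grid.

*Proof of Theorem 4.* By Rademacher's theorem, all $F_j$ are differentiable at some interior point of the simplex of probability measures. Their derivatives $T_j$ are linear maps on the measures of total mass zero. The norm $\sum\|T_j\cdot\|_j$ lies between the Kantorovich norm and $D$ times that norm.

Identify linear functionals on these measures with grid functions vanishing at the origin. Let $B$ be the set of such functions that are 1-Lipschitz, and let $B_j$ be the image of the dual unit ball under $T_j^*$. Kantorovich duality gives

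$$B\subset\sum B_j\subset DB,\qquad\dim B_j\le k .$$

Let $\pi(x)$ be a grid point nearest to the projection of $x\in R^n$ onto $S$. For a grid function $w$, let $Rw$ be the mollification of $w\circ\pi$ with radius $L/m$, where $L\ge1$ is fixed. The operator $R$ is linear.

If $w$ is $D$-Lipschitz, then $w\circ\pi$ differs by at most $D\sqrt n/m$ from a $D$-Lipschitz function on $R^n$. Hence $|\nabla Rw|\le D(1+C/L)$. Moreover, every test function $v$ restricts to an element of $B$, and $|Rv-v|\le(L+\sqrt n)/m$ on $S$.

Thus the sets $Z_j=RB_j$ satisfy (1) with $D(1+C/L)$ in place of $D$, and (2) with $h=(L+\sqrt n)/m$. Lemma 1 holds for them because $\dim Z_j\le k$. The argument of Section 4, with $L=1$, gives the first assertion. The argument of Section 3 gives the second, once $L$ is so large that $D(1+C/L)<\sqrt5/2$. Bounded values of $m$ are covered by decreasing the constants. ∎

We close with the limits of these results. The assumption $n\ge2$ is needed in Theorem 2. Divide $(0,1)$ into equal intervals $I_\tau$, and take $\xi_\tau(x)=\int_0^x(1_{I_\tau}-|I_\tau|)\,dt$ with $|a_\tau|\le1$. This scheme has $k=1$, overshoot 2 and arbitrarily small resolution.

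Theorem 3 shows that Theorem 1 fails for sufficiently large $D$, but $\sqrt5/2$ is not claimed to be the exact threshold. When property c) is deduced from $(*)$, the proofs use loads with norm up to order $1/h$. They give no corresponding bound for a scheme that is required to be accurate only on a fixed bounded set of loads.

Finally, the theorems concern disjoint groups of coefficients. They do not exclude sparse overlapping constraints, such as those produced by finite elements. They do show that, for the gradient constraint, no choice of coordinate functions removes the coupling that [1] treats by a penalty.
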